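# A SHARP PARAMETER RANGE FOR THE INERTIAL CENSOR-SEGAL ALGORITHM WITH A CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inertial Censor-Segal algorithm with a norm-free step-size for finding $x\in F(U)$ with $Ax\in F(T)$. The problem is assumed consistent, and $U,T$ are firmly quasi-nonexpansive with $I-U$ and $I-T$ demiclosed at $0$. Cui, Zhang and Ceng proved weak convergence for nondecreasing inertial parameters with limit below $\sqrt5-2$. When $U$ is a metric projection, we prove it for arbitrary inertial parameters in $[0,\theta]$, for every $\theta\in(0,1)$, provided that the step-size factors stay away from zero and do not exceed $2(1-\theta)^2/(1-\theta+2\theta^2)$. For general $U$, the same holds if the inertia is capped by an explicit constant after each step that $U$ lengthens. The bound is exact: for every larger factor in $(0,2)$, the algorithm cycles on a consistent polyhedral split feasibility problem in finite dimension.

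**Key Words and Phrases:** Split common fixed-point problem, split feasibility problem, inertial algorithm, self-adaptive step-size, periodic orbit.

**2020 Mathematics Subject Classification:** 47J25, 47H10, 65J15, 90C25.

## 1. Introduction

Many inverse problems impose one constraint on an unknown and another on its linear image. A common model is the split common fixed-point problem (SCFP). Given real Hilbert spaces $H_1,H_2$, a bounded linear mapping $A:H_1\to H_2$, and mappings $U:H_1\to H_1$ and $T:H_2\to H_2$, one seeks
$$\bar x\in F(U)\quad\text{with}\quad A\bar x\in F(T),\tag{1.1}$$
where $F(\cdot)$ denotes the fixed-point set. When $U=P_C$ and $T=P_Q$ are metric projections onto nonempty closed convex sets, this is the split feasibility problem (SFP) of [7]:
$$\bar x\in C\quad\text{with}\quad A\bar x\in Q.\tag{1.2}$$

Censor and Segal [8], extending Byrne's CQ algorithm [6], solved (1.1) by iterating $U(I-\tau A^*(I-T)A)$ with $0<\tau<2/\|A\|^2$. Dang, Sun and Xu [10] applied the inertial technique of Alvarez and Attouch [1] to the SFP. Cui, Zhang and Ceng [9] then combined inertia with a norm-free step-size of the type used by López *et al.* [14]:
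$$\left[\begin{array}{l}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ x^{k+1}=U\big(w^k-\tau_kA^*(I-T)Aw^k\big),\end{array}\right.\qquad \tau_k=\rho_k\frac{\|(I-T)Aw^k\|^2}{\|A^*(I-T)Aw^k\|^2}.\tag{1.3}$$
They assume, as we do, that (1.1) is consistent and that $U,T$ are firmly quasi-nonexpansive with $I-U$ and $I-T$ demiclosed at $0$. One of their two theorems requires $\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty$. The other, [9, Theorem 4.3], gives weak convergence under conditions on the parameters alone:
$$\theta_k\uparrow\theta\in[0,\sqrt5-2),\qquad \liminf_{k\to\infty}\rho_k(1-\rho_k)>0.\tag{1.4}$$

A wider range follows from the theory of inertial Krasnosel'skii-Mann iterations; see Attouch and Cabot [2, 3] and, for quasi-nonexpansive mappings, Maulén, Fierro and Peypouquet [15]. For $\rho_k\equiv\rho$, the map $w^k\mapsto x^{k+1}$ is a relaxation of a quasi-nonexpansive mapping with parameter $2/(4-\rho)$. Hence [15, Theorem 6] applies if $\theta_k\uparrow\theta$ and
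$$\rho<\frac{2(1-3\theta)}{(1-\theta)^2}.\tag{1.5}$$
This is the best range for (1.3) that we know from the literature, and it forces $\theta<1/3$. These works reach larger inertia by under-relaxing the whole step, which changes the algorithm. In the unconstrained case $U=I$, the factor $\rho$ is itself such a relaxation, and their condition becomes $\rho<\rho^*(\theta)$, where
$$\rho^*(\theta)=\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.\tag{1.6}$$

In this paper we show that $\rho^*(\theta)$ is the exact bound in the presence of a convex constraint. Let $0<\theta<1$, $0\le\theta_k\le\theta$, $0<\rho_k\le\rho^*(\theta)$ and $\liminf_k\rho_k>0$. We prove that (1.3) converges weakly to a solution in each of the following cases (Theorem 4.2):

(i) $U$ is a metric projection;

(ii) $U$ is a proximal mapping and $\theta_{k+1}-\theta_k\to0$;

(iii) $U$ is general, and $\theta_{k+1}$ is capped by an explicit positive constant whenever $U$ lengthens the $k$th step.

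Neither monotonicity of $\{\theta_k\}$ nor summability is required. The cap in (iii) is inactive under (1.4) or (1.5), so the result contains [9, Theorem 4.3].

Conversely, if $\rho^*(\theta)<\rho<2$, then (1.3) with constant parameters cycles on a consistent finite-dimensional SFP in which $C$ is a half-space and $Q$ is a polytope (Theorem 5.3). This obstruction comes from the norm-free step-size, since with a constant step-size $\tau\le1/\|A\|^2$ every $\theta<1$ is admissible for the SFP [12].

Our energy function uses the weights of Attouch and Cabot [2, 3]. For continuous dynamics, Attouch and Maingé [4] showed that a convex potential need not affect the damping condition, and cases (i) and (ii) are discrete results of that kind. Disproving convergence of a momentum method through a cycle is an idea taken from [13, 11]. In particular, [11] prescribes a cycle and then realizes it by means of a polytope.

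## 2. Preliminaries

Below, $H$ is a real Hilbert space and $\rightharpoonup$ denotes weak convergence.

**Definition 2.1** A mapping $T:H\to H$ with $F(T)\ne\emptyset$ is *firmly quasi-nonexpansive* if $\|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2$ for all $x\in H$ and $z\in F(T)$.

By expanding the squares, this inequality is equivalent to each of
$$\langle x-Tx,x-z\rangle\ge\|x-Tx\|^2,\qquad \langle x-Tx,Tx-z\rangle\ge0.\tag{2.1}$$

**Definition 2.2** The mapping $I-T$ is *demiclosed at $0$* if $x^k\rightharpoonup x$ and $x^k-Tx^k\to0$ imply $x\in F(T)$.

**Lemma 2.3** [5] *Let $f:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Its proximal mapping is nonexpansive, and $p=\operatorname{prox}_fx$ if and only if*
$$\langle x-p,y-p\rangle+f(p)\le f(y),\qquad\forall y\in H.$$
*The fixed points of $\operatorname{prox}_f$ are the minimizers of $f$. If one exists, then $\operatorname{prox}_f$ is firmly quasi-nonexpansive and $I-\operatorname{prox}_f$ is demiclosed at $0$. If $f$ is the indicator function of a nonempty closed convex set $C$, then $\operatorname{prox}_f=P_C$.*

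**Lemma 2.4** (Opial; see [5]) *Let $\emptyset\ne S\subset H$. If $\{\|x^k-z\|\}$ converges for every $z\in S$ and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

The next two identities are checked by expansion.

**Lemma 2.5** *For $x,y\in H$ and $a\ge0$,*

(i) $\|(1+a)x-ay\|^2=(1+a)\|x\|^2-a\|y\|^2+a(1+a)\|x-y\|^2$;

(ii) $(1+a)(a\|x\|^2+\|y\|^2)=a\|x+y\|^2+\|ax-y\|^2$.

## 3. The algorithm

In Sections 3 and 4 we keep the assumptions of [9]:

(i) the set $S$ of solutions of (1.1) is nonempty;

(ii) $U$ and $T$ are firmly quasi-nonexpansive;

(iii) $I-U$ and $I-T$ are demiclosed at $0$.

**Algorithm 1** [9] Choose $x^0,x^1\in H_1$. For $k\ge1$, take $\theta_k\ge0$ and $0<\rho_k<2$, and compute
$$\left[\begin{array}{l}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ y^k=w^k-\tau_kA^*(I-T)Aw^k,\\ x^{k+1}=Uy^k,\end{array}\right.\tag{3.1}$$
where $\tau_k$ is given by (1.3) if $A^*(I-T)Aw^k\neq0$, and $\tau_k=0$ otherwise.

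We assume that the series below converge, and put
$$a_k=\sum_{j=k}^\infty\prod_{i=k}^j\theta_i,\qquad c_k=a_k(1+2a_k).\tag{3.2}$$

**Remark 3.1** We have $a_k=\theta_k(1+a_{k+1})\ge\theta_k$. If $\theta_k\le\theta<1$ for all $k$, then the series converge and $a_k\le\theta_k/(1-\theta)$. The weights enter only the analysis of a given run, so $\theta_k$ may depend on the iterates.

We abbreviate
$$v^k=x^k-x^{k-1},\qquad p^k=a_kv^k,\qquad d^k=w^k-y^k,\qquad e^k=y^k-x^{k+1},\qquad \nu_k=\frac2{\rho_k}-1.$$
For $z\in S$ we set
$$\phi_k=\|x^k-z+p^k\|^2+\|p^k\|^2,\qquad \gamma_k=\langle e^k,x^{k+1}-z\rangle.\tag{3.3}$$
By (2.1), $\gamma_k\ge0$.

**Lemma 3.2** *For $z\in S$ and $k\ge1$,*
$$\rho_k\|(I-T)Aw^k\|\le\|A\|\,\|d^k\|,\tag{3.4}$$
$$\|x^{k+1}-z\|^2\le\|w^k-z\|^2-\nu_k\|d^k\|^2-\|e^k\|^2-2\gamma_k.\tag{3.5}$$

*Proof.* Let $r=(I-T)Aw^k$. Since $Az\in F(T)$, (2.1) gives $\langle A^*r,w^k-z\rangle\ge\|r\|^2$. If $A^*r=0$, then $r=0$ and $d^k=0$. Otherwise $\|d^k\|=\rho_k\|r\|^2/\|A^*r\|\ge\rho_k\|r\|/\|A\|$. In both cases (3.4) holds, and
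$$\langle d^k,w^k-z\rangle\ge\tau_k\|r\|^2=\|d^k\|^2/\rho_k.$$
Hence $\|y^k-z\|^2\le\|w^k-z\|^2-\nu_k\|d^k\|^2$. Since $\|y^k-z\|^2=\|x^{k+1}-z\|^2+\|e^k\|^2+2\gamma_k$, we get (3.5). ∎

The next lemma gives two estimates of the energy. The second involves
$$\Delta_k=\|x^{k+1}-x^k\|^2-\|y^k-x^k\|^2.$$
We say that $U$ *lengthens the $k$th step* if $\Delta_k>0$.

**Lemma 3.3** *Let $z\in S$ and $k\ge1$.*

(i) *If $\rho_k\le2(1-c_{k+1})$, then*
$$\phi_{k+1}\le\phi_k-\frac{\|p^{k+1}-p^k\|^2}{1+a_{k+1}}.\tag{3.6}$$

(ii) *If $\rho_k(1+c_{k+1})\le2$, then*
$$\phi_{k+1}\le\phi_k-\frac{\|p^{k+1}-p^k\|^2}{1+a_{k+1}}+c_{k+1}\Delta_k-2\gamma_k.\tag{3.7}$$

*Proof.* Write $a=a_{k+1}$, $c=c_{k+1}$, $q=p^k-p^{k+1}$ and $D_j=\|x^j-z\|^2$. Since $2\langle x^j-z,v^j\rangle=D_j-D_{j-1}+\|v^j\|^2$, we have
$$\phi_j=D_j+a_j(D_j-D_{j-1})+c_j\|v^j\|^2.$$
By Lemma 2.5(i),
$$\|w^k-z\|^2=D_k+\theta_k(D_k-D_{k-1})+\theta_k(1+\theta_k)\|v^k\|^2.$$
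As $a_k=(1+a)\theta_k$, these identities give
$$\phi_{k+1}-\phi_k=(1+a)\big(D_{k+1}-\|w^k-z\|^2\big)+c\|v^{k+1}\|^2-\big(c_k-a_k(1+\theta_k)\big)\|v^k\|^2.$$
Here $c_k-a_k(1+\theta_k)=a_k(2a_k-\theta_k)=(1+a)(1+2a)\theta_k^2$. Thus, by (3.5) and $\gamma_k\ge0$,
$$\begin{aligned}\phi_{k+1}-\phi_k\le{}&-(1+a)\big(\nu_k\|d^k\|^2+\|e^k\|^2\big)-2\gamma_k\\&+(1+2a)\big(a\|v^{k+1}\|^2-(1+a)\|\theta_kv^k\|^2\big).\end{aligned}\tag{3.8}$$

(i) Note that $\theta_kv^k-v^{k+1}=d^k+e^k$. Lemma 2.5(i) with $x=\theta_kv^k$ and $y=v^{k+1}$ gives
$$a\|v^{k+1}\|^2-(1+a)\|\theta_kv^k\|^2=a(1+a)\|d^k+e^k\|^2-\|q\|^2.$$
By Lemma 2.5(ii) with $\nu_k$ in place of $a$,
$$\nu_k\|d^k\|^2+\|e^k\|^2\ge\frac{\nu_k}{1+\nu_k}\|d^k+e^k\|^2=\Big(1-\frac{\rho_k}2\Big)\|d^k+e^k\|^2.$$
Substitution in (3.8) yields
$$\phi_{k+1}-\phi_k\le-(1+a)\Big(1-\frac{\rho_k}2-c\Big)\|d^k+e^k\|^2-(1+2a)\|q\|^2,$$
which implies (3.6).

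(ii) Apply Lemma 2.5(i) instead with $x=\theta_kv^k$ and $y=y^k-x^k=v^{k+1}+e^k$:
$$a\|y^k-x^k\|^2-(1+a)\|\theta_kv^k\|^2=a(1+a)\|d^k\|^2-\|q-ae^k\|^2.$$
The hypothesis says that $c\le\nu_k$. Hence (3.8) gives
$$\begin{aligned}\phi_{k+1}-\phi_k-c\Delta_k+2\gamma_k&\le-(1+a)(\nu_k-c)\|d^k\|^2-(1+a)\|e^k\|^2-(1+2a)\|q-ae^k\|^2\\&\le-\big(a\|e^k\|^2+\|ae^k-q\|^2\big).\end{aligned}$$
By Lemma 2.5(ii) with $x=e^k$ and $y=ae^k-q$, the last bracket is at least $\|q\|^2/(1+a)$. ∎

These estimates control only the differences $p^{k+1}-p^k$. We now show that this is enough, which allows equality in the parameter bounds.

**Lemma 3.4** *Suppose that $\{a_k\}$ is bounded and $0<\liminf_k\rho_k\le\limsup_k\rho_k<2$. If $p^{k+1}-p^k\to0$ and $\{\phi_k\}$ converges for every $z\in S$, then $\{x^k\}$ converges weakly to a point of $S$.*

*Proof.* Let $z\in S$. By (3.3), $\|x^k-z\|\le2\sqrt{\phi_k}$, so $\{x^k\}$ is bounded. Choose $M>0$ with $a_k\le M$ for all $k$.

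We first prove that $p^k\to0$. Suppose instead that $\|p^k\|\ge\varepsilon>0$ for infinitely many $k$, and fix $m\ge1$. For a sufficiently large such $k$, we have $\|p^j-p^k\|\le\varepsilon/2$ whenever $k<j\le k+m$. For these $j$,
$$a_j\langle v^j,p^k\rangle=\langle p^j,p^k\rangle\ge\frac\varepsilon2\|p^k\|,$$
and so $\langle v^j,p^k\rangle\ge\varepsilon\|p^k\|/(2M)$. Summing over $j$ gives $\|x^{k+m}-x^k\|\ge m\varepsilon/(2M)$. Since $m$ is arbitrary, this contradicts boundedness.

It follows that $\|w^k-x^k\|\le\|p^k\|\to0$, and that $\|x^k-z\|^2$ and $\|w^k-z\|^2$ both tend to $\lim_k\phi_k$. Since $\liminf_k\nu_k>0$, (3.5) gives $d^k\to0$ and $e^k\to0$. Together with (3.4), this yields
$$y^k-x^k\to0,\qquad (I-U)y^k\to0,\qquad (I-T)Aw^k\to0.$$
If $x^{k_i}\rightharpoonup\bar x$, then $y^{k_i}\rightharpoonup\bar x$ and $Aw^{k_i}\rightharpoonup A\bar x$, so $\bar x\in S$ by demiclosedness. Lemma 2.4 completes the proof. ∎

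## 4. Convergence analysis

We begin with a condition on the weights (3.2): for every sufficiently large $k$,
$$\text{either}\quad\rho_k\le2(1-c_{k+1}),\qquad\text{or}\quad\rho_k(1+c_{k+1})\le2\ \text{ and }\ \Delta_k\le0.\tag{b1}$$

**Theorem 4.1** *Suppose that the series in (3.2) converge, $0<\liminf_k\rho_k\le\limsup_k\rho_k<2$, and (b1) holds. Then the iterates of Algorithm 1 converge weakly to a solution of (1.1).*

*Proof.* Since $(1-c)(1+c)\le1$, both alternatives in (b1) imply $\rho_k(1+c_{k+1})\le2$. Hence $\{a_k\}$ is bounded. By Lemma 3.3, both alternatives also imply (3.6) for every $z\in S$. Thus the nonnegative sequence $\{\phi_k\}$ converges and $p^{k+1}-p^k\to0$. Now apply Lemma 3.4. ∎

Our main result uses an explicit condition. With $\rho^*$ as in (1.6), suppose that for some $\theta\in(0,1)$, some $\rho$, and all $k$,
$$0\le\theta_k\le\theta,\qquad \rho_k\le\rho\le\rho^*(\theta),\qquad\liminf_{k\to\infty}\rho_k>0.\tag{b2}$$
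Since $\rho^*(\theta)<2$, the number
$$\hat\theta=\frac{(1-\theta)\big(\sqrt{9-4\rho}-1\big)}4$$
is positive.

**Theorem 4.2** *Suppose that (b2) holds. Then the iterates of Algorithm 1 converge weakly to a solution of (1.1) in each of the following cases:*

(i) *$U=P_C$ for a nonempty closed convex set $C$;*

(ii) *$U=\operatorname{prox}_f$ for a proper, convex, lower semicontinuous $f$, and $\theta_{k+1}-\theta_k\to0$;*

(iii) *$\theta_{k+1}\le\hat\theta$ for every $k$ such that $\|x^{k+1}-x^k\|>\|y^k-x^k\|$.*

*Proof.* By Remark 3.1, $a_k\le\theta/(1-\theta)$. Therefore
$$1+c_{k+1}\le1+\frac{\theta(1+\theta)}{(1-\theta)^2}=\frac2{\rho^*(\theta)}\le\frac2{\rho_k}.\tag{4.1}$$

(i) For $k\ge2$ we have $x^k\in C$, and so
$$\|x^{k+1}-x^k\|=\|P_Cy^k-P_Cx^k\|\le\|y^k-x^k\|.$$
Thus the second alternative in (b1) holds, and Theorem 4.1 applies.

(ii) Since $S\neq\emptyset$, the function $f$ attains its minimum, which we may take to be $0$. The recursion in Remark 3.1 gives
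$$|a_{k+1}-a_k|\le\frac{|\theta_{k+1}-\theta_k|}{1-\theta}+\theta|a_{k+2}-a_{k+1}|.$$
Taking upper limits shows that $a_{k+1}-a_k\to0$, and hence $c_{k+1}-c_k\to0$.

Let $z\in S$ and $k\ge2$, so that $f(x^k)$ is finite. Lemma 2.3 yields $\gamma_k\ge f(x^{k+1})$ and
$$\Delta_k=2\langle e^k,x^k-x^{k+1}\rangle-\|e^k\|^2\le2\big(f(x^k)-f(x^{k+1})\big).$$
Put $\psi_k=\phi_k+2c_{k+1}f(x^k)\ge0$. For large $k$ we have $c_{k+2}-c_{k+1}\le1/2$, and then (4.1) and (3.7) give
$$\psi_{k+1}\le\psi_k-(1-\theta)\|p^{k+1}-p^k\|^2-f(x^{k+1}).$$
Thus $\{\psi_k\}$ converges, $p^{k+1}-p^k\to0$ and $f(x^k)\to0$. Consequently $\{\phi_k\}$ converges, and Lemma 3.4 applies.

(iii) If $\Delta_k\le0$, the second alternative in (b1) holds by (4.1). If $\Delta_k>0$, then
$$a_{k+1}\le\frac{\hat\theta}{1-\theta}=\frac{\sqrt{9-4\rho}-1}4.$$
The right-hand side is the positive root of $a(1+2a)=1-\rho/2$. Hence $c_{k+1}\le1-\rho_k/2$, which is the first alternative. Theorem 4.1 applies again. ∎

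**Remark 4.3** For general $U$, case (iii) is realized by the rule
$$\theta_{k+1}=\begin{cases}\theta,&\|x^{k+1}-x^k\|\le\|y^k-x^k\|,\\ \min\{\theta,\hat\theta\},&\text{otherwise}.\end{cases}$$
It needs no further evaluation of $U$, $T$ or $A$, and it keeps the inertia bounded away from zero.

If $\rho\le2(1-3\theta)/(1-\theta)^2$, then $\rho\le\rho^*(\theta)$ and $\theta\le\hat\theta$, so (iii) holds automatically. This covers (1.5). It also covers the pair $\rho=1$, $\theta=\sqrt5-2$, and hence (1.4) after finitely many indices are discarded.

**Remark 4.4** For $\theta>1/3$, condition (b2) alone does not suffice for general $U$. Let $H_1=H_2=\mathbb C$, viewed as a real plane, and let $A=T=I$. Choose $\zeta=e^{i\omega}\ne1$ with $2\theta\cos\omega\ge1-\theta$, and set $Ux=\mu x$ with $\mu=\zeta^2/((1+\theta)\zeta-\theta)$. Then
$$\operatorname{Re}(1/\mu)-1=(1-\cos\omega)(2\theta\cos\omega+\theta-1)\ge0,$$
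so $U$ is firmly nonexpansive. Yet $x^k=\zeta^k$ is an orbit of Algorithm 1 with $\theta_k\equiv\theta$.

## 5. Sharpness of the bound

In this section we fix $0<\theta<1$ and $\rho^*(\theta)<\rho<2$, and construct a cycle for the SFP. The first lemma gives conditions under which finitely many prescribed steps arise from a single polytope.

**Lemma 5.1** *Let $z,w^0,\dots,w^N\in\mathbb R^n$ and $d^0,\dots,d^N\in\mathbb R^n\setminus\{0\}$, and put*
$$\ell_k(x)=1+\rho\frac{\langle d^k,x-w^k\rangle}{\|d^k\|^2}.\tag{5.1}$$
*Suppose that $\ell_k(z)\le0$ for all $k$, and that there are $g_0,\dots,g_N>0$ with*
$$g_k\ell_k(w^j)<g_j,\qquad j\ne k.\tag{5.2}$$
*Define $A:\mathbb R^n\to\mathbb R^{n+1}$ by $Ax=(x,0)$. Then there is a polytope $Q$ containing $Az$ such that the vectors $r^k=(I-P_Q)Aw^k$ satisfy*
$$A^*r^k\ne0,\qquad\rho\frac{\|r^k\|^2}{\|A^*r^k\|^2}A^*r^k=d^k,\qquad 0\le k\le N.$$

*Proof.* Let $s^k=\rho g_kd^k/\|d^k\|^2$. For small $\eta>0$, define
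$$b^k=\Big(\eta s^k,\sqrt{1-\eta^2\|s^k\|^2}\Big),\qquad q^k=Aw^k-\eta g_kb^k,\qquad Q=\operatorname{conv}\{Az,q^0,\dots,q^N\}.$$
Each $b^k$ is a unit vector, and $\langle b^k,Ax-q^k\rangle=\eta g_k\ell_k(x)$ for all $x$. Hence $\langle b^k,Az-q^k\rangle\le0$, and
$$\langle b^k,q^j-q^k\rangle=\eta\big(g_k\ell_k(w^j)-g_j\langle b^k,b^j\rangle\big).$$
As $\eta\to0$, we have $\langle b^k,b^j\rangle\to1$. By (5.2), we can therefore fix $\eta$ so that the last expression is negative for all $j\ne k$. Then $\langle b^k,q-q^k\rangle\le0$ for all $q\in Q$, so $P_QAw^k=q^k$.

Consequently $r^k=\eta g_kb^k$ and $A^*r^k=\eta^2g_ks^k\neq0$, which gives
$$\rho\frac{\|r^k\|^2}{\|A^*r^k\|^2}A^*r^k=\frac{\rho g_ks^k}{\|s^k\|^2}=d^k.\qquad∎$$

Most of the cycle will follow a screw line in the sense of von Neumann and Schoenberg [16]. Let $G(s)=\exp(-s^2/2)$. For $h>0$ and $k\in\mathbb Z$, define $u^k\in L^2(\mathbb R)$ by $u^k(t)=(2/\pi)^{1/4}\exp(-(t-kh)^2)$. Then
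$$\langle u^j,u^k\rangle=G((j-k)h),\qquad\|u^k\|=1,\qquad\|u^{k+1}-u^k\|\le h.\tag{5.3}$$
Put
$$\bar w^k=(1+\theta)u^k-\theta u^{k-1},\qquad\bar d^k=\bar w^k-u^{k+1},\qquad\beta=\frac\rho{1-\theta}.$$
In what follows, the constants in $O(\cdot)$ depend only on $\theta$ and $\rho$.

**Lemma 5.2** *For all sufficiently small $h$, we have $\bar d^k\neq0$ and:*

(i) *$\sigma=\langle\bar d^k,\bar w^k\rangle-\|\bar d^k\|^2/\rho$ is positive and independent of $k$;*

(ii) *for all integers $k$ and $m\ne0$,*
$$1+\rho\frac{\langle\bar d^k,\bar w^{k+m}-\bar w^k\rangle}{\|\bar d^k\|^2}<\exp(-\beta m).$$

*Proof.* By (5.3),
$$\|\bar d^k\|^2=1+(1+\theta)^2+\theta^2-2(1+\theta)^2G(h)+2\theta G(2h)=(1-\theta)^2h^2\big(1+O(h^2)\big).$$
With $s=mh$, (5.3) and Taylor's formula give
$$\begin{aligned}\langle\bar d^k,\bar w^{k+m}\rangle&=\theta G(s-2h)-(1+\theta)^2G(s-h)+\big((1+\theta)^2+\theta^2\big)G(s)-\theta(1+\theta)G(s+h)\\&=(1-\theta)hG'(s)-\tfrac12(1-\theta+2\theta^2)h^2G''(s)+O(h^3).\end{aligned}$$
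Neither quantity depends on $k$, and the remainder is uniform in $m$ because $G'''$ is bounded.

Let $\lambda=\rho/\rho^*(\theta)>1$. The functions $G'(s)=-sG(s)$ and $G''(s)=(s^2-1)G(s)$ are bounded, so, uniformly in $m$,
$$R_m:=\rho\frac{\langle\bar d^k,\bar w^{k+m}\rangle}{\|\bar d^k\|^2}=(\lambda-\beta m-\lambda s^2)G(s)+O(h).$$
In particular, $R_0=\lambda+O(h)>1$ for small $h$, which proves (i).

Since $0<G\le1$, we have $R_m\le\max\{0,\lambda-\beta m\}+O(h)$. Therefore
$$1+R_m-R_0\le\max\{1-\lambda,\,1-\beta m\}+O(h).$$
For every integer $m\ne0$,
$$\exp(-\beta m)-\max\{1-\lambda,\,1-\beta m\}\ge\min\{\lambda-1,\ \exp(-\beta)-1+\beta\}>0.$$
This gap is independent of $m$ and $h$, and (ii) follows. ∎

**Theorem 5.3** *Let $0<\theta<1$ and $\rho^*(\theta)<\rho<2$. There exist $n$, a closed half-space $C\subset\mathbb R^n$, a polytope $Q\subset\mathbb R^{n+1}$ and a linear isometry $A:\mathbb R^n\to\mathbb R^{n+1}$ such that (1.2) is consistent, while Algorithm 1 with $U=P_C$, $T=P_Q$, $\theta_k\equiv\theta$ and $\rho_k\equiv\rho$ has a nonconstant periodic orbit.*

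*Proof.* The orbit will run through $u^0,\dots,u^N$ and jump back to $u^0$. The half-space will absorb the momentum of the jump, and one extra coordinate will make the problem consistent.

We choose $h\le1/2$ small, depending only on $\theta$ and $\rho$, so that Lemma 5.2 and the estimates in Step 2 hold. We then choose $N\ge3$ so large that
$$G((N-1)h)\le1-G(h),\qquad (N-1)\sigma>24+32/\rho.\tag{5.4}$$
Let $E=\operatorname{span}\{u^0,\dots,u^N\}$ and $b=u^1-u^N$. Since $1-G(h)\le1/8$, we have $1\le\|b\|^2\le2$ and $\|u^N-u^0\|\ge1$.

*Step 1: a closed orbit.* Let $x^k=u^k$ for $0\le k\le N$, extended with period $N+1$, and let $w^k=(1+\theta)x^k-\theta x^{k-1}$. Then $w^k=\bar w^k$ for $1\le k\le N$, while
$$w^0=u^1+\theta b+(1+\theta)(u^0-u^1).$$
Define
$$d^0=(1+\theta)(u^0-u^1)+\frac{\rho\theta}2b,\qquad d^k=\bar d^k\quad(1\le k<N),\qquad d^N=w^N-u^0,$$
and let $C_0=\{x\in E:\langle b,x-u^1\rangle\le0\}$. Since $\langle b,u^1\rangle\ge0$, we have $0\in C_0$. Moreover,
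$$\langle b,u^k-u^1\rangle=\big[G((k-1)h)-1\big]+\big[G((N-1)h)-G((N-k)h)\big].$$
For $1\le k\le N$ both brackets are nonpositive. For $k=0$ their sum is nonpositive by (5.4). Hence every $x^k$ lies in $C_0$.

Now $w^k-d^k=x^{k+1}$ for $1\le k\le N$, and $w^0-d^0=u^1+\theta(1-\rho/2)b$. Consequently
$$P_{C_0}(w^k-d^k)=x^{k+1},\qquad0\le k\le N.\tag{5.5}$$

*Step 2: condition (5.2).* Define $\ell_k$ by (5.1), and put $g_k=\exp(-\beta k)$ for $1\le k\le N$. We first treat $1\le j\le N$. For $1\le k<N$, inequality (5.2) is Lemma 5.2(ii).

For $k=N$, we have $\|d^N\|\ge\|u^N-u^0\|-h\ge1/2$ and $\|w^j-w^N\|\le3h(N-j)$. If $6\rho h\le\beta$, then
$$\ell_N(w^j)\le1+6\rho h(N-j)<\exp(\beta(N-j))=g_j/g_N,\qquad 1\le j<N.$$

For $k=0$, we have $d^0=\frac{\rho\theta}2b+O(h)$ and $w^0-w^j=\theta b+(u^1-u^j)+O(h)$. Since $\langle b,u^1-u^j\rangle\ge0$,
$$\rho\langle d^0,w^0-w^j\rangle\ge\frac{\rho^2\theta^2}2\|b\|^2+O(h),\qquad\|d^0\|^2=\frac{\rho^2\theta^2}4\|b\|^2+O(h).$$
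Thus, for small $h$ and uniformly in $j$ and $N$, we have $d^0\ne0$ and $\ell_0(w^j)\le-1+O(h)<0$. So (5.2) holds for $k=0$ with any $g_0>0$.

The remaining case $j=0$ is settled by choosing a positive $g_0>\max_{1\le k\le N}g_k\ell_k(w^0)$.

*Step 3: consistency.* Put $\sigma_k=\langle d^k,w^k\rangle-\|d^k\|^2/\rho$. Then $\sigma_k=\sigma$ for $1\le k<N$. Since $\|w^k\|\le3$ and $\|d^k\|\le4$, both $\sigma_0$ and $\sigma_N$ are at least $-12-16/\rho$. By (5.4), the mean $\bar\sigma$ of $\sigma_0,\dots,\sigma_N$ is positive.

On real sequences of period $N+1$, consider the linear map
$$(L\xi)_k=(1+\theta)\xi_k-\theta\xi_{k-1}-\xi_{k+1}.$$
If $L\xi=0$, then $\xi_{k+1}-\xi_k=\theta(\xi_k-\xi_{k-1})$, and periodicity forces $\xi$ to be constant. Each $L\xi$ has mean zero, so by counting dimensions the range of $L$ consists of all sequences of mean zero. We may thus choose $\xi$ with $(L\xi)_k=\bar\sigma-\sigma_k$.

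For $\varepsilon>0$, define in $E\times\mathbb R$
$$\tilde x^k=(x^k,\varepsilon\xi_k),\qquad\tilde w^k=(1+\theta)\tilde x^k-\theta\tilde x^{k-1},\qquad\tilde d^k=\big(d^k,\varepsilon(\bar\sigma-\sigma_k)\big),\qquad z=(0,-1/\varepsilon).$$
Let $C=C_0\times\mathbb R$. Then $z\in C$. By (5.5) and the choice of $\xi$,
$$P_C(\tilde w^k-\tilde d^k)=\tilde x^{k+1},\qquad 0\le k\le N.\tag{5.6}$$
As $\varepsilon\to0$,
$$\langle\tilde d^k,\tilde w^k-z\rangle-\|\tilde d^k\|^2/\rho\longrightarrow\sigma_k+(\bar\sigma-\sigma_k)=\bar\sigma>0.$$
Hence, for small $\varepsilon$, the functions (5.1) formed from $\tilde w^k$ and $\tilde d^k$ are negative at $z$. The finitely many strict inequalities (5.2) also persist.

Identify $E\times\mathbb R$ with $\mathbb R^n$, and apply Lemma 5.1 to $z$, $\tilde w^k$ and $\tilde d^k$. We obtain $A$ and $Q$ such that $z$ solves (1.2) and the second line of (3.1) sends $\tilde w^k$ to $\tilde w^k-\tilde d^k$. By (5.6), Algorithm 1 started at $\tilde x^0,\tilde x^1$ generates the nonconstant periodic sequence $\{\tilde x^k\}$. ∎

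**Corollary 5.4** *For $0<\theta<1$ and $0<\rho<2$, the following are equivalent.*

(i) $\rho\le\rho^*(\theta)$.

(ii) *Under the assumptions of Section 3, with $U$ a metric projection, Algorithm 1 converges weakly to a solution for all initial points and all $\theta_k\in[0,\theta]$, $\rho_k\in(0,\rho]$ with $\liminf_k\rho_k>0$.*

(iii) *Algorithm 1 with $\theta_k\equiv\theta$ and $\rho_k\equiv\rho$ converges from all initial points on every consistent finite-dimensional SFP with polyhedral $C$ and $Q$.*

*Proof.* Theorem 4.2(i) shows that (i) implies (ii), and (iii) is a special case of (ii). Theorem 5.3 shows that (iii) implies (i). ∎

## 6. An application

We return to the example of [9], the constrained form of the elastic net [17]:
$$\min_{x\in C}\ \tfrac12\|Ax-y\|_2^2,\qquad C=\{x\in\mathbb R^n:(1-\alpha)\|x\|_1+\alpha\|x\|_2^2\le t\},\tag{6.1}$$
where $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$, $0\le\alpha\le1$ and $t>0$. Suppose that $Ax=y$ has a solution in $C$. Then (6.1) is the SFP with $Q=\{y\}$, and Algorithm 1 becomes
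$$\left[\begin{array}{l}w^k=x^k+\theta_k(x^k-x^{k-1}),\\[2pt] x^{k+1}=P_C\Big(w^k-\rho_k\dfrac{\|Aw^k-y\|^2}{\|A^*(Aw^k-y)\|^2}A^*(Aw^k-y)\Big),\end{array}\right.\tag{6.2}$$
with $x^{k+1}=P_Cw^k$ if $Aw^k=y$. By Theorem 4.2(i), the iterates converge to a solution of (6.1) under (b2). The table compares the constant factors $\rho>0$ for which each result guarantees convergence.

| $\theta$ | $1/5$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|
| (1.4), from [9] | $\rho<1$ | none | none | none | none |
| (1.5), from [15] | $\rho<5/4$ | $\rho<8/9$ | none | none | none |
| Theorem 4.2(i) | $\rho\le16/11$ | $\rho\le9/7$ | $\rho\le1$ | $\rho\le1/2$ | $\rho\le1/11$ |

By Corollary 5.4, the last row is optimal over the class of consistent split feasibility problems. We do not know whether it remains optimal when $Q$ is restricted to a single point.

## References

[1] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping,* Set-Valued Anal., **9**(2001), 3-11.

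[2] H. Attouch, A. Cabot, *Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions,* Appl. Math. Optim., **80**(2019), 547-598.

[3] H. Attouch, A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators,* Math. Program., **184**(2020), 243-287.

[4] H. Attouch, P.-E. Maingé, *Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects,* ESAIM Control Optim. Calc. Var., **17**(2011), 836-857.

[5] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces,* Springer, 2011.

[6] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem,* Inverse Problems, **18**(2002), 441-453.

[7] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space,* Numer. Algorithms, **8**(1994), 221-239.

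[8] Y. Censor, A. Segal, *The split common fixed point problem for directed operators,* J. Convex Anal., **16**(2009), 587-600.

[9] H. Cui, H. Zhang, L. Ceng, *An inertial Censor-Segal algorithm for split common fixed-point problems,* Fixed Point Theory, **22**(2021), 93-104.

[10] Y. Dang, J. Sun, H. Xu, *Inertial accelerated algorithms for solving a split feasibility problem,* J. Ind. Manag. Optim., **13**(2017), 1383-1394.

[11] B. Goujaud, A. Taylor, A. Dieuleveut, *Provable non-accelerations of the heavy-ball method,* arXiv:2307.11291.

[12] P.R. Johnstone, P. Moulin, *Local and global convergence of a general inertial proximal splitting scheme,* arXiv:1602.02726.

[13] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints,* SIAM J. Optim., **26**(2016), 57-95.

[14] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms,* Inverse Problems, **28**(2012), 085004.

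[15] J.J. Maulén, I. Fierro, J. Peypouquet, *Inertial Krasnoselskii-Mann iterations,* arXiv:2210.03791.

[16] J. von Neumann, I.J. Schoenberg, *Fourier integrals and metric geometry,* Trans. Amer. Math. Soc., **50**(1941), 226-251.

[17] H. Zou, T. Hastie, *Regularization and variable selection via the elastic net,* J. R. Stat. Soc. Ser. B, **67**(2005), 301-320.
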